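# Blind compressive learning: the price of an unknown periodic sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic sketch summarizes a dataset by $m$ averages of a waveform $f$, evaluated at dithered random projections of the samples. Asymmetric compressive learning decodes it from the first harmonic of $f$ alone, with a guarantee whose error term decays like $m^{-1/4}$. We ask how precisely the sketch determines the model when the shape of $f$ is unknown.

We first prove a finite-sample guarantee for fitting the model and the waveform together. We then find the optimal precision for two tasks. For k-means it is $m^{-s+o(1)}$ when $f^{(s-1)}$ has bounded variation. For Gaussian mixtures it is $\exp(-(c+o(1))m^2)$, whatever the smoothness of $f$, and we compute $c$ exactly. In particular, a sketch of size $O(\sqrt{\log n})$ from an unknown sensor estimates a Gaussian mixture from $n$ samples to precision $n^{-1/2+o(1)}$.

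**Index terms:** Compressive learning, random periodic features, self-calibration, Gaussian mixture modeling.

## I. Introduction

Compressive learning (CL) replaces a dataset $\{x_i\}_{i=1}^n\subset\mathbb R^d$ by a short vector of averaged features and fits a model to that vector [2], [3]. Schellekens and Jacques [1], [4] study sketches with entries

$$z_j=\frac1n\sum_{i=1}^n f(\omega_j^\top x_i+\xi_j),\qquad 1\le j\le m,$$

where the frequencies $\omega_j$ and dithers $\xi_j$ are random and $f$ is $2\pi$-periodic. A square wave models a one-bit sensor, and a sawtooth models a modulo sensor.

They point out that hardware may fix the period of $f$ without fixing its shape. Their asymmetric decoder tolerates this, since it uses only the first Fourier coefficient and treats the other harmonics as noise. This adds a term of order $(d/m)^{1/4}$, up to logarithms, to their excess risk bound.

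However, the discarded harmonics all come from one function of one variable, which the sketch probes $m$ times. The sketch may therefore calibrate its own sensor. *How much precision is really lost by not knowing the waveform?*

The table gives the answer for a fixed model with $K\ge2$ components and standard Gaussian frequencies.

| Task | Prior knowledge of $f$ | Optimal parameter precision |
|---|---|---|
| k-means | bounded | no convergence |
| k-means | bounded variation | $m^{-1+o(1)}$ |
| k-means | $f^{(s-1)}$ of bounded variation | $m^{-s+o(1)}$ |
| Gaussian mixture (GMM) | any of the above | $e^{-(c_P+o(1))m^2}$ |

For a mixture $P$ with covariances $\Gamma_\ell$, the constant involves two independent frequencies $\omega,\omega'$:

$$c_P=\tfrac14\,\mathbb E\min\{a(\omega),a(\omega')\},\qquad a(\omega)=\tfrac12\min_\ell\,\omega^\top\Gamma_\ell\,\omega. \tag{1}$$

For example, $c_P=\sigma^2/8$ when $d=2$ and every $\Gamma_\ell=\sigma^2I$.

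**Contributions:** Sec. II states the problem. Sec. III gives a guarantee for any model set and any fixed frequencies, using only the randomness of the dither. Secs. IV and V prove matching upper and lower bounds for k-means and GMM. The constant (1) comes from a further property of the dither: it prevents substantial cancellation in determinants built from the harmonics.

## II. Background and problem statement

**Notations and definitions:** We write $\hat P(\omega)=\int e^{i\omega^\top x}dP(x)$ and $\hat P(\Omega)=(\hat P(\omega_j))_{j\le m}$. For $y\in\mathbb C^m$, let $\|y\|=\frac1m\sum_j|y_j|$. The *trimmed* version $\|y\|_{(\alpha)}$ is obtained by first setting the $\lfloor\alpha m\rfloor$ largest entries to zero.

Waveforms $f,g:\mathbb R\to\mathbb C$ are measurable, $2\pi$-periodic and centered. Their Fourier coefficients are $F_k,G_k$, and $f_N$ is the partial sum over $|k|\le N$. Put $|f|_0=\sup|f|$. For an integer $s\ge1$, let $|f|_s$ be the total variation over a period of $f^{(s-1)}$, of which $f$ must be an $(s-1)$-fold primitive.

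The learner knows only that $f$ belongs to
$$\mathcal F_s=\{g:|g|_s\le B\}.$$
Every member has $|G_k|\le B$. For $B$ large enough, $\mathcal F_1$ contains the quantized and modulo waveforms of [1].

### A. Compressive learning

The dithers are independent and uniform on $[0,2\pi)$, and independent of the frequencies. The sketch of a distribution $P$ is

$$\mathcal A_f(P)_j=\int f(\omega_j^\top x+\xi_j)\,dP(x)=\sum_{k\ne0}F_k\,e^{ik\xi_j}\hat P(k\omega_j). \tag{2}$$

We use the series only when $f$ is a trigonometric polynomial or $P$ is a Gaussian mixture.

The model set is $\mathcal G=\{P_\theta:\theta\in\Theta\}$. For k-means, $P_\theta=\sum_{\ell\le K}w_\ell\delta_{\mu_\ell}$. For GMM, $P_\theta=\sum_{\ell\le K}w_\ell\mathcal N(\mu_\ell,\Gamma_\ell)$. The weights range over the simplex, the centers over a ball of radius $R$, and the covariances over $\sigma_-^2I\preceq\Gamma_\ell\preceq\sigma_+^2I$ with $\sigma_->0$. Thus $\Theta$ is compact and convex. We call its dimension $p$.

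As in [1], [2], the risk $\mathcal R(\theta;P)$ defines $\|P-Q\|_{\mathcal R}=\sup_\theta|\mathcal R(\theta;P)-\mathcal R(\theta;Q)|$. Since $\theta$ minimizes $\mathcal R(\cdot\,;P_\theta)$, its excess risk on a distribution $P_0$ is at most $2\|P_\theta-P_0\|_{\mathcal R}$.

### B. Blind compressive learning

The *blind decoder* is

$$(\hat\theta,\hat g)\in\arg\min_{\theta\in\Theta,\ g\in\mathcal F_s}\|z-\mathcal A_g(P_\theta)\|. \tag{3}$$

If the minimum is not attained, a near-minimizer satisfies our bounds with arbitrarily small slack.

Optimality is studied in the following setting.

**Assumption 1.** The frequencies are i.i.d. $\mathcal N(0,I_d)$. The model $P=P_{\theta_*}$ is fixed, has distinct components, and has $\theta_*$ in the relative interior of $\Theta$. The waveform $f$ is fixed, with $|f|_s<B$ and $F_1\ne0$.

Under this assumption, constants $C,c>0$ may depend on all fixed quantities, but not on $m$. Let $\delta(\theta)$ be the Euclidean distance from $\theta$ to $\theta_*$, with components always labeled to minimize it.

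**Definition 1.** The *ambiguity* of the sketch at tolerance $\eta\ge0$ is

$$\Delta_m(\eta)=\sup\{\delta(\theta):\ \|\mathcal A_g(P_\theta)-\mathcal A_f(P)\|\le\eta\ \text{ for some }g\in\mathcal F_s\}.$$

If $\|z-\mathcal A_f(P)\|\le\eta/2$, the decoder (3) has error at most $\Delta_m(\eta)$. Conversely, when two pairs (model, waveform) have the same sketch, every decoder errs on one of them by at least half their distance. The rival waveform may depend on the draw, so this is the relevant notion for guarantees that hold over the whole class at once.

**Previous work:** Treating an unknown nonlinearity as noise gives rates of order $m^{-1/2}$ in signal recovery [5], and the same order is known for kernel estimation from asymmetric periodic features [6]. Fitting a link function together with the parameters is classical for single-index models [7]. Rates governed by its smoothness are known for one ridge function queried at chosen points [8]. Self-calibration of finitely many unknown gains is studied in [9]. Here the unknown is a whole function, seen only through averages over an unknown mixture. To our knowledge, the order of $\Delta_m$ has not been determined before.

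## III. A generic guarantee for blind CL

### A. Isolating the first harmonic

In this subsection the frequencies are arbitrary and fixed. Fix $N\ge2$, $\alpha\in(0,1)$ and vectors $u_{jk}\in\mathbb C^2$ for $j\le m$, $0<|k|\le N$. Given weights $\rho\in[0,1]^m$, let $V$ be the space of functions

$$v(j,t)=\sqrt{\rho_j}\sum_k c_k^*u_{jk}\,e^{ikt},\qquad c_k\in\mathbb C^2,$$

on $\{1,\dots,m\}\times[0,2\pi)$, with the uniform probability measure. Put $T=6N/\alpha$.

The first lemma adapts the leverage-reducing reweighting of [10].

**Lemma 1.** *There are weights, at most $\alpha m$ of them below $1/4$, such that $\|v\|_\infty^2\le T\|v\|_{L^2}^2$ on $V$.*

*Proof.* For $\lambda>0$, minimize over positive definite Hermitian $2\times2$ matrices $A_k$ the coercive function

$$\frac Tm\sum_j\log\Big(1+\frac{l_j}T\Big)+\sum_k(\lambda\operatorname{tr}A_k-\log\det A_k),\qquad l_j=\sum_ku_{jk}^*A_ku_{jk}.$$

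With $\rho_j=(1+l_j/T)^{-1}$, a minimizer satisfies
$$A_k^{-1}=\frac1m\sum_j\rho_ju_{jk}u_{jk}^*+\lambda I.$$
Multiplying by $A_k$ and summing the traces gives $\frac1m\sum_j\rho_jl_j\le4N$. Since $\rho_jl_j=T(1-\rho_j)$, the mean of $1-\rho_j$ is at most $2\alpha/3$. By Cauchy–Schwarz,

$$|v(j,t)|^2\le\rho_jl_j\sum_kc_k^*A_k^{-1}c_k\le T\Big(\|v\|_{L^2}^2+\lambda\sum_k\|c_k\|_2^2\Big).$$

Take a limit point of $\rho$ as $\lambda\to0$. Markov's inequality bounds the number of small weights. ∎

The next proof follows the method used to sample subspaces of $L^1$ in [11], [12].

**Lemma 2.** *With these weights, and with probability at least $1-32Nm\,e^{-cm/T}$ for a universal $c>0$,*
$$\|v\|_{L^1}\le\frac2m\sum_j|v(j,\xi_j)|\qquad\text{for all }v\in V.$$

*Proof.* Define
$$Z=\sup_{v\in V,\ \|v\|_{L^1}\le1}\Big(\|\Re v\|_{L^1}-\frac1m\sum_j|\Re v(j,\xi_j)|\Big).$$
Let $\kappa_y\in V$ represent evaluation at the point $y$. Lemma 1 gives $\|\kappa_y\|_{L^2}^2\le T$ and $\|\kappa_y\|_\infty\le T$.

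For independent signs $\varepsilon_j$, put $U=\frac1m\sum_j\varepsilon_j\kappa_{(j,\xi_j)}$. Symmetrization and the contraction principle [13, Ch. 4] give, for $\lambda>0$,

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_{\|v\|_{L^1}\le1}\Re\langle v,U\rangle\Big)\le\mathbb Ee^{2\lambda\|U\|_\infty}.$$

Each $U(j,\cdot)$ has degree at most $N$. By Bernstein's derivative inequality, its supremum is at most twice its maximum on $8N$ equispaced points. Hence $\|U\|_\infty$ is at most three times the largest of $32Nm$ variables of the form $\pm\Re U(y)$ or $\pm\Im U(y)$.

Each of these is a sum of independent centered terms bounded by $T/m$, with total variance at most $T/m$. Therefore
$$\mathbb Ee^{\lambda Z}\le32Nm\,e^{36\lambda^2T/m}\qquad\text{if }6\lambda T\le m.$$
The choice $\lambda=m/(72\pi T)$ gives $Z\le1/\pi$ with the stated probability. Apply this to $e^{i\vartheta}v$ and average over $\vartheta$. The mean of $|\Re(e^{i\vartheta}v)|$ is $2|v|/\pi$, which proves the claim. ∎

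Let $\mathcal H$ be the logarithm of the $\nu$-covering number of $\mathcal G$ for the distance $\max_{j,\,|k|\le N}|\hat P(k\omega_j)-\hat Q(k\omega_j)|$. Define the *harmonic tail*
$$\tau_N=\sup_{g\in\mathcal F_s,\ Q\in\mathcal G}\|\mathcal A_{g-g_N}(Q)\|.$$

**Proposition 1 (Blind distortion bound).** *Suppose $m\ge C\alpha^{-1}N(\mathcal H+\log(2m/\zeta))$, with $C$ universal. With probability at least $1-\zeta$, for all $P,Q\in\mathcal G$ and $f,g\in\mathcal F_s$,*

$$\|F_1\hat P(\Omega)-G_1\hat Q(\Omega)\|_{(\alpha)}\le4\|\mathcal A_f(P)-\mathcal A_g(Q)\|+\epsilon, \tag{4}$$

*where $\epsilon=8\tau_N+18NB\nu$.*

*Proof.* For each pair $P,Q$ in a $\nu$-net, apply the lemmas to $u_{jk}=(\hat P(k\omega_j),\hat Q(k\omega_j))^\top$, and take a union bound. Choose $c_k^*=(F_k,-G_k)$. A Fourier coefficient is bounded by the $L^1$ norm, and $\sqrt{\rho_j}\ge1/2$ outside $\alpha m$ rows. So

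$$\|F_1\hat P(\Omega)-G_1\hat Q(\Omega)\|_{(\alpha)}\le2\|v\|_{L^1}\le4\|\mathcal A_{f_N}(P)-\mathcal A_{g_N}(Q)\|.$$

Passing from the net to $\mathcal G$ changes the left side by at most $2B\nu$ and the right side by at most $16NB\nu$. Restoring the tails costs $8\tau_N$. ∎

**Corollary 1 (Excess risk).** *Suppose $F_1=1$, as after the normalization in [1], and impose $G_1=1$ in (3). Suppose (4) holds and*
$$\|P-Q\|_{\mathcal R}\le\gamma\|\hat P(\Omega)-\hat Q(\Omega)\|_{(\alpha)}\qquad\text{on }\mathcal G. \tag{5}$$
*Then the excess risk of $\hat\theta$ on any $P_0$ is at most*
$$2\inf_{Q\in\mathcal G}\big\{\|P_0-Q\|_{\mathcal R}+8\gamma\|z-\mathcal A_f(Q)\|\big\}+2\gamma\epsilon.$$

*Proof.* Optimality gives $\|\mathcal A_{\hat g}(P_{\hat\theta})-\mathcal A_f(Q)\|\le2\|z-\mathcal A_f(Q)\|$. Now use (4), (5) and the triangle inequality to bound $2\|P_{\hat\theta}-P_0\|_{\mathcal R}$. ∎

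*Remark:* Condition (5) is a trimmed form of the lower restricted isometry property assumed in [1]. It follows from that property if no entry of a difference $\hat P(\Omega)-\hat Q(\Omega)$ exceeds $\chi$ times its root mean square. Indeed, trimming with $\alpha=1/(2\chi^2)$ leaves half the energy, so the constant is multiplied by at most $2\chi$.

### B. Bounding the harmonic tail

For GMM, (2) gives directly

$$\tau_N\le B\sum_{|k|>N}e^{-a_0k^2},\qquad a_0=\tfrac12\sigma_-^2\min_j\|\omega_j\|_2^2. \tag{6}$$

**Lemma 3.** *For k-means with $s\ge1$, let $W=\max_j\|\omega_j\|_2$. If $m\ge CN(d\log(N(2+WR))+\log(1/\zeta))$, then $\tau_N\le C_sBN^{-s}\log N$ with probability at least $1-\zeta$.*

*Proof.* Let $\psi(t)=(1+N\operatorname{dist}(t,2\pi\mathbb Z))^{-1}$. Summation by parts, together with the boundedness of the partial sums of $\sum\sin(kt)/k$, gives
$$\Big|\sum_{|k|>N}(ik)^{-s}e^{ikt}\Big|\le C_sN^{1-s}\psi(t).$$
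Convolving with $dg^{(s-1)}$ yields $|g-g_N|\le C_sN^{1-s}\,\psi*\lambda_g$ for a positive measure $\lambda_g$ of mass $O(B)$. When $s=1$, we include atoms in $\lambda_g$ for the differences between $g$ and the mean of its one-sided limits. These differences sum to at most $B$.

It remains to bound $\frac1m\sum_j\psi(\omega_j^\top x+\xi_j-u)$ uniformly over $\|x\|_2\le R$ and $u$. For fixed $(x,u)$, the terms are independent, lie in $[0,1]$ and have mean $O(N^{-1}\log N)$. By Chernoff's bound, their average is $O(N^{-1}\log N)$ except with probability $e^{-m/N}$. As $\psi$ is $N$-Lipschitz, a net of size $(CN^2(1+WR))^{d+1}$ finishes the proof. ∎

For frequencies in a fixed annulus, $\mathcal H=O(p\log(N/\nu))$. The additive term $\epsilon$ in (4) is thus reached with $m$ of order $\alpha^{-1}Kd\,\epsilon^{-1/s}$ for k-means, up to logarithms, and $\alpha^{-1}p\log^{3/2}(1/\epsilon)$ for GMM. The corresponding size in [1] is of order $d\,\epsilon^{-4}$.

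### C. From sketches to parameters

Put $\varphi_0=\hat P$, and let $\varphi_1,\dots,\varphi_p$ be the partial derivatives of $\hat P_\theta$ at $\theta_*$, in orthonormal affine coordinates on $\Theta$. These analytic functions are linearly independent over $\mathbb C$. This holds because the weights are positive and sum to one, and exponentials of polynomials with nonconstant differences are independent over the polynomials.

**Lemma 4.** *Under Assumption 1, almost surely for all large $m$ and all $\eta\ge0$,*
$$\Delta_m(\eta)\le C\eta+Cm^{-s}(\log m)^{2s+1}\quad\text{for k-means with }s\ge1,$$
*and $\Delta_m(\eta)\le C\eta+C/m$ for GMM.*

*Proof.* On the annulus $1\le\|\omega\|_2\le2$, consider the functions
$$\frac{G\hat P_\theta-F_1\hat P}{\delta(\theta)+|G-F_1|},\qquad|G|\le B,\ \theta\in\Theta,$$
with nonzero denominator. Every sequence of them has a subsequence converging uniformly to a nonzero function. If the denominator tends to zero, this follows from Taylor's formula and the independence of the $\varphi_i$. Otherwise a zero limit would give $G\hat P_\theta=F_1\hat P$ everywhere, by analyticity. That forces $G=F_1$ and $\delta(\theta)=0$, a contradiction.

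By compactness, there are finitely many nonempty open subsets of the annulus such that each function exceeds $c$ in modulus on one of them. Keep only the rows with frequency in the annulus, which form a positive fraction of all rows. For some fixed $\alpha>0$, each open set eventually contains a fraction $2\alpha$ of the kept frequencies. On those rows, the left side of (4) with $Q=P_\theta$ is then at least $c\alpha\delta(\theta)$.

Apply Proposition 1, with Lemma 3 or (6), taking $N=\lfloor m/\log^2m\rfloor$, $\nu=m^{-s-2}$ and $\zeta=m^{-2}$. Borel–Cantelli concludes. ∎

## IV. The optimal rate for k-means

Some regularity is necessary here. If $s=0$, take any other centroids and redefine $f$ to equal $\mathcal A_f(P)_j$ at their $K$ phases in row $j$. This reproduces the sketch, so $\Delta_m(0)$ does not tend to zero.

**Theorem 1.** *Consider k-means under Assumption 1, with $K\ge2$ and $s\ge1$. Then*
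$$\frac{\log\Delta_m(0)}{\log m}\longrightarrow-s\qquad\text{in probability}.$$
*The lower bound holds even if $F_1$ and the weights are known.*

*Proof.* Lemma 4 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$. Obtain $\theta$ by moving one centroid a distance $\delta=m^{-s(1+\varepsilon)}$ in a fixed direction. We will hide this move by adding narrow bumps to $f$.

Let $t_{j\ell}=\omega_j^\top\mu_\ell+\xi_j \bmod 2\pi$ be the phases of the new centroids. Rows are independent, and any two phases in one row have a uniformly bounded joint density. Say that two phases *collide* if they are within $h=m^{-1-\varepsilon}$, and join two rows if some of their phases collide. Put $r_0=\lceil2/\varepsilon\rceil+1$. The following hold with probability tending to one.

1. No two phases in the same row collide. The failure probability is $O(mh)$.
2. Every connected component has fewer than $r_0$ rows. The failure probability is $O(m^{r_0}h^{r_0-1})$.
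3. Every nonempty set $S$ of fewer than $r_0$ rows has a phase that collides with no phase of another row of $S$.

To check the third claim, suppose it fails for a set of $r$ rows. Each of the $2r$ phases $t_{j1},t_{j2}$, $j\in S$, then has a partner in another row of $S$. In either increasing or decreasing row order, at least $r$ of them have an earlier partner. Revealing the rows in that order bounds the probability by $Ch^r$. Summing over sets gives $O((mh)^r)\to0$.

Within each component, repeatedly remove a row having a phase as in claim 3, and mark that phase. Choose a smooth even $\phi$ supported in $[-1,1]$ with $\phi''(0)=1$. At each marked phase, place a multiple of the periodized bump
$$\phi''(t/h)-ih\,\phi'(t/h).$$
This bump equals one at its center, has zero Fourier coefficients of orders $0$ and $1$, and has $|\cdot|_s$-norm $O(h^{1-s})$.

A bump affects only its own row and rows of its component removed earlier. The map from bump heights to sketch entries is therefore triangular on each component. Its blocks have bounded size, bounded entries and diagonal at least $\min_\ell w_\ell$.

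We can thus produce $y=\mathcal A_f(P)-\mathcal A_f(P_\theta)$ with total absolute height at most $C\sum_j|y_j|$. Bounded variation gives $\mathbb E|y_j|\le C\delta$. The corrected waveform $g$ satisfies $\mathcal A_g(P_\theta)=\mathcal A_f(P)$ and
$$|g-f|_s=O_{\mathbb P}(m\delta h^{1-s})=O_{\mathbb P}(m^{-\varepsilon}).$$
Hence $g\in\mathcal F_s$ with probability tending to one. ∎

*Remark:* Even for a known square wave, moving a centroid by $\delta$ changes the sketch with probability only $O(m\delta)$. For the one-bit sensor, ignorance of the waveform therefore costs at most a logarithmic factor in $m$.

## V. The exact exponent for Gaussian mixtures

Throughout this section, $P$ is a Gaussian mixture, Assumption 1 holds and $s\ge0$ is arbitrary. Write $a_j=a(\omega_j)$.

Harmonic $k$ reaches row $j$ with amplitude about $e^{-k^2a_j}$. Imitating another model takes about $m$ harmonics. We show that its cost is set by pairing the lowest harmonics with the most strongly damped rows.

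### A. Dithered determinants

Consider a square matrix of order at most $m$ with entries $M_{jr}=e^{ik_r\xi_j}C_{jr}$. The $C_{jr}$ are fixed, and the integers $k_r$ may repeat. Let $[M]$ be the largest modulus of a coefficient of $\det M$, viewed as a trigonometric polynomial in the dithers.

By Laplace expansion, each coefficient corresponds to an *assignment* of the rows to harmonics, in which a harmonic receives as many rows as it has columns. Up to sign, the coefficient is the product of the resulting block determinants of $C$.

The next lemma uses the classical bound of a Mahler measure by a vertex coefficient (see [14]).

**Lemma 5.** *Always $|\det M|\le m!\,[M]$. If $[M]>0$, then*
$$\mathbb P\big(|\det M|<e^{-m^{3/2}}[M]\big)\le m^{-1/2}\log m.$$

*Proof.* All exponent vectors of $\det M$ are permutations of $(k_r)$, so they have the same Euclidean length. Let $v$ be the exponent of a largest coefficient. In the one-variable polynomial $t\mapsto\det M(\xi+tv)$, only $v$ contributes to the top frequency $\|v\|_2^2$.

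By Jensen's formula, the mean over $t$ of its log-modulus is at least $\log[M]$. Hence $\mathbb E\log|\det M|\ge\log[M]$. There are at most $m!$ coefficients, so $\log(m!\,[M]/|\det M|)$ is nonnegative and has mean at most $m\log m$. Apply Markov's inequality. ∎

**Lemma 6.** *Almost surely, for all large $m$, all $j\le m$ and all $0<|k|\le m$,*
$$m^{-C}e^{-k^2a_j}\le|\hat P(k\omega_j)|\le e^{-k^2a_j}.$$

The proof is in the Appendix.

For a set $I$ of $r$ rows, sort their values as $a_{(1)}\ge\dots\ge a_{(r)}$ and put $a_{(r+1)}=0$. Then

$$S(I):=\frac14\sum_{j,j'\in I}\min(a_j,a_{j'})=\sum_{i=1}^r\frac{i^2}4\big(a_{(i)}-a_{(i+1)}\big). \tag{7}$$

By the strong law for U-statistics, $S(\{1,\dots,m\})/m^2\to c_P$ almost surely.

Fix $\varepsilon\in(0,c_P)$, and call the integers $m_i=\lceil(1+\varepsilon)^i\rceil$ *checkpoints*. We apply Lemma 5 conditionally on the frequencies. Its failure probabilities are summable along the checkpoints.

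### B. Indistinguishable mixtures

**Proposition 2.** *Almost surely, at every large checkpoint $m$, each $\theta$ with $\delta(\theta)\le e^{-(c_P+\varepsilon)m^2}$ admits $g\in\mathcal F_s$ with $G_1=F_1$ and $\mathcal A_g(P_\theta)=\mathcal A_f(P)$.*

*Proof.* Let $M$ have entries $e^{ik\xi_j}\hat P(k\omega_j)$, where $k$ runs through the first $m$ terms of $2,-2,3,-3,\dots$. Their moduli are $h_i=1+\lceil i/2\rceil$. Pairing $h_i$ with $a_{(i)}$ and using Lemma 6,
$$[M]\ge m^{-Cm}\exp\Big(-\sum_{i=1}^mh_i^2a_{(i)}\Big).$$
Let $M'$ be obtained by deleting any row and any column. Its $i$-th smallest modulus is at least $h_i$, and its $i$-th largest damping is at least $a_{(i+1)}$. The rearrangement inequality gives
$$[M']\le\exp\Big(-\sum_{i=1}^{m-1}h_i^2a_{(i+1)}\Big).$$
Since $h_i^2\le i^2/4+4i$, Cramer's rule, Lemma 5 and (7) bound every entry of $M^{-1}$ by
$$\exp\Big(S(\{1,\dots,m\})+4\sum_ja_j+o(m^2)\Big)=e^{(c_P+o(1))m^2}.$$

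The map $\theta\mapsto P_\theta$ is Lipschitz in total variation. Hence the matrix $M_\theta$ built from $P_\theta$ differs entrywise from $M$ by $O(\delta(\theta))$, and its inverse obeys the same bound. The vector $y=\mathcal A_f(P)-\mathcal A_f(P_\theta)$ also has entries $O(\delta(\theta))$.

Add to $f$ the trigonometric polynomial with coefficients $M_\theta^{-1}y$. This gives the required equality of sketches. The polynomial has degree at most $m$ and coefficients at most $e^{-(\varepsilon-o(1))m^2}$, so its $|\cdot|_s$-norm tends to zero. ∎

### C. Filters that cancel the waveform

**Proposition 3.** *Almost surely, the following holds at every large checkpoint $m$. For $g\in\mathcal F_s$ and $\theta\in\Theta$, put $y=\mathcal A_g(P_\theta)-\mathcal A_f(P)$. If $\delta(\theta)\le e^{-3m^{3/2}}$, then*
$$\delta(\theta)\le e^{3m^{3/2}}\max_{j\le m}|y_j|+e^{-(c_P-\varepsilon)m^2}.$$

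*Proof.* **Construction.** Choose a compact annulus avoiding the origin, so large that the rows $J$ with frequency in it satisfy $\lim S(J)/m^2>c_P-\varepsilon/4$. On $J$, the $a_j$ lie between two positive constants.

Define columns
$$c_{k,i}=\big(e^{ik\xi_j}\varphi_i(k\omega_j)\big)_{j\in J}.$$
Let $L=\lceil m^{4/5}\rceil$. Form $M$ from all $c_{k,i}$ with $0<|k|\le L$ and $0\le i\le p$, together with the *single* columns $c_{k,0}$ for $L<|k|\le N$. Choose $N$ to make $M$ square, dropping one row if necessary.

The function $\det(\varphi_i(\omega^{(r)}))_{0\le i,r\le p}$ of $p+1$ frequencies is analytic and not identically zero. Thus all block determinants are almost surely nonzero, and $[M]>0$. By Weierstrass preparation, the set where this function has modulus below $t$ has measure $O(t^c)$ within any fixed compact set. A union bound and Borel–Cantelli show that eventually every block determinant of harmonic $1$ has modulus at least $e^{-m}$.

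Fix $i\in\{0,\dots,p\}$, and let $b$ be the row of $M^{-1}$ dual to $c_{1,i}$. We claim that

$$\sum_j|b_j|\le e^{2m^{3/2}},\qquad\sum_{|k|>N}|b\,c_{k,0}|\le e^{-(c_P-\varepsilon/2)m^2}. \tag{8}$$

**Size of the filter.** Delete row $j$ and column $c_{1,i}$ to obtain $M'$. An assignment for $M'$ extends to one for $M$ by giving row $j$ to harmonic $1$. The modulus of that block determinant changes from at most $C$ to at least $e^{-m}$, and the other blocks are unchanged. So $[M']\le Ce^m[M]$. Cramer's rule and Lemma 5 give the first bound in (8).

**Response to high harmonics.** For $|k|>N$, we have $b\,c_{k,0}=\det M^{(k)}/\det M$, where $M^{(k)}$ has $c_{k,0}$ in place of $c_{1,i}$. This matrix has $r=2(N-L)+1$ single columns. The sorted moduli of their harmonics are $h_l=L+\lceil l/2\rceil$ for $l<r$, and $h_r=|k|$.

Take an assignment attaining $[M^{(k)}]$. Let $I$ be the rows it gives to single columns, with sorted values $a_{(l)}$. By rearrangement, these rows contribute at most
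$$\exp\Big(-\sum_{l=1}^rh_l^2a_{(l)}\Big).$$
Build an assignment for $M$ by giving the row with value $a_{(1)}$ to harmonic $1$ and pairing $a_{(l+1)}$ with $h_l$ for $l<r$. All other blocks stay the same. By Lemma 6, the single columns now contribute at least
$$m^{-Cm}\exp\Big(-\sum_{l=1}^{r-1}h_l^2a_{(l+1)}\Big).$$
Using $h_l\ge l/2$ and (7),
$$\frac{[M^{(k)}]}{[M]}\le Ce^mm^{Cm}\exp\big(-S(I)-c\,(k^2-(N+1)^2)\big).$$
The set $I$ omits only $O(L)$ rows of $J$, so $S(I)=S(J)-O(Lm)$. Apply Lemma 5 and sum over $k$. This proves the second bound in (8).

**Applying the filters.** Write $\delta=\delta(\theta)$. On the annulus, the first two $\theta$-derivatives of $\hat P_\theta(k\omega)$ are $O(e^{-ck^2})$, uniformly on $\Theta$. Taylor's formula in (2) gives, entrywise on $J$,

$$y=\sum_{k\ne0}(G_k-F_k)c_{k,0}+\sum_{0<|k|\le L}\sum_{i=1}^pG_k(\theta-\theta_*)_i\,c_{k,i}+O\big(\delta^2+\delta e^{-cL^2}\big).$$

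The $p+1$ filters extract the coefficients of the columns $c_{1,i}$. By (8),

$$|G_1-F_1|+|G_1|\delta\le Ce^{2m^{3/2}}\Big(\max_j|y_j|+\delta^2+\delta e^{-cL^2}\Big)+Ce^{-(c_P-\varepsilon/2)m^2}.$$

The left side is at least $c\delta$, because $F_1\neq0$ and $\Theta$ is bounded. Since $\delta\le e^{-3m^{3/2}}$ and $L^2\ge m^{8/5}$, both terms containing $\delta$ on the right can be absorbed. ∎

### D. The ambiguity of a blind sketch

**Theorem 2.** *Consider GMM under Assumption 1, with any $s\ge0$. Almost surely,*
$$\boxed{\ \lim_{m\to\infty}-\frac{\log\Delta_m(0)}{m^2}=c_P=\frac14\,\mathbb E\min\{a(\omega),a(\omega')\}.\ }$$
*More generally, for each $\beta>0$, almost surely*
$$\Delta_m(e^{-\beta m^2})=e^{-(\min(\beta,c_P)+o(1))m^2}.$$

*Proof.* Since $\Delta_m(0)$ is nonincreasing in $m$, Proposition 2 gives
$$\liminf m^{-2}\log\Delta_m(0)\ge-(1+\varepsilon)^2(c_P+\varepsilon).$$
Taking $g=f$ also gives $\Delta_m(\eta)\ge c\eta$ for small $\eta$. Letting $\varepsilon\to0$ along a sequence proves both lower bounds.

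For the upper bound, fix an outcome for which Proposition 3 holds from some checkpoint $m_{i_0}$ onward. Suppose $(\theta,g)$ is feasible for $\Delta_m(e^{-\beta m^2})$. Then $\max_{j\le m}|y_j|\le me^{-\beta m^2}$. For large $m$, Lemma 4 gives $\delta(\theta)\le\exp(-3m_{i_0}^{3/2})$.

Whenever $\delta(\theta)\le\exp(-3m_i^{3/2})$, with $i\ge i_0$ and $m_i\le m$, Proposition 3 applied to the first $m_i$ rows gives
$$\delta(\theta)\le m\,e^{3m_i^{3/2}-\beta m^2}+e^{-(c_P-\varepsilon)m_i^2}.$$
If $i_0$ was chosen large enough, this is at most $\exp(-3m_{i+1}^{3/2})$. By induction, the bound holds at the last checkpoint not exceeding $m$. Therefore
$$\limsup m^{-2}\log\Delta_m(e^{-\beta m^2})\le-\min\Big(\beta,\frac{c_P-\varepsilon}{(1+\varepsilon)^2}\Big).$$
Let $\varepsilon\to0$. Taking $\beta\ge c_P$ also bounds $\Delta_m(0)$. ∎

**Corollary 2.** *Sketch $n$ independent samples from $P$, with $m=\lceil\sqrt{\lambda\log n}\,\rceil$ for a fixed $\lambda>0$. Then, in probability, the decoder (3) satisfies*
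$$\delta(\hat\theta)\le n^{-\min(1/2,\ \lambda c_P)+o(1)}.$$
*There are also mixtures at distance $n^{-\lambda c_P+o(1)}$ from $P$ with exactly the same expected sketch under another admissible waveform.*

*Proof.* We have $\mathbb E\|z-\mathcal A_f(P)\|\le|f|_0/\sqrt n$. For every $\beta<1/(2\lambda)$, it follows that $2\|z-\mathcal A_f(P)\|\le e^{-\beta m^2}$ with probability tending to one. Apply Theorem 2. ∎

*Remark:* The ambiguity in Theorem 2 is due entirely to the unknown waveform. If $f$ is known, the independence of the $\varphi_i$ and $F_1\ne0$ make the Jacobian of $\theta\mapsto\mathcal A_f(P_\theta)$ injective at $\theta_*$ for some finite $m$, almost surely. Then $\theta_*$ is an isolated solution, and by Lemma 4 it is eventually the only one up to relabeling.

## VI. Conclusion

A periodic sketch contains enough information to correct for its own waveform. For k-means, the remaining ambiguity is set by the smoothness of the waveform. For Gaussian mixtures, the data supply the smoothing: the ambiguity is $e^{-(c_P+o(1))m^2}$ in every class $\mathcal F_s$, and it never vanishes.

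These results concern information rather than computation, and we give no efficient algorithm for (3). The matching bounds are asymptotic for a fixed model, and the lower bounds concern expected sketches. The finite-sample risk bound requires the trimmed property (5). Sharp dependence on $K$ and $d$ remains open.

## Appendix: Proof of Lemma 6

The upper bound is the triangle inequality. For the lower bound, by conjugation and Borel–Cantelli, it suffices to obtain failure probability $O(m^{-4})$ for one frequency $\omega$ and one $k\in\{1,\dots,m\}$. We use the Wronskian and logarithmic derivative device of Cartan's value distribution theory.

Condition on $u=\omega/\|\omega\|_2$. The variable $t_0=k\|\omega\|_2$ has bounded density. Write
$$H(t)=\hat P(tu)=\sum_{\ell=1}^Ke_\ell(t),\qquad e_\ell(t)=w_\ell\exp\big(it\,u^\top\mu_\ell-\tfrac12t^2u^\top\Gamma_\ell u\big).$$
The function $H$ is entire, with $H(0)=1$ and $\log|H(t)|\le C(1+|t|^2)$. By Jensen's formula, it has $O(m^4)$ zeros $z$ with $|z|\le4m^2$.

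Landau's lemma [15, §3.9] states that if $|H/H(0)|\le e^A$ on $|t|\le r$, with $A>1$, then
$$\Big|\frac{H'(t)}{H(t)}-\sum_{|z|\le r/2}\frac1{t-z}\Big|\le\frac{CA}r\qquad(|t|\le r/4),$$
where the sum is over the zeros. Take $r=8m^2$.

Except with probability $O(m^{-4})$, we have $t_0\le m^2$ and $t_0$ is at least $2m^{-8}$ from every zero. Then $|H'/H|\le Cm^{12}$ within distance $m^{-8}$ of $t_0$. Hence $|H|\le C|H(t_0)|$ within distance $m^{-12}$, and Cauchy's estimates give

$$|H^{(r)}(t_0)|\le m^C|H(t_0)|,\qquad0\le r<K. \tag{9}$$

Now $H^{(r)}=\sum_\ell\pi_{r\ell}e_\ell$, where $\pi_{r\ell}=e_\ell^{(r)}/e_\ell$ is a polynomial in $(t,u)$. Let $D(t,u)=\det(\pi_{r\ell})$. The chain rule gives
$$D(1,tu)=t^{K(K-1)/2}D(t,u).$$
For generic $u$ the $e_\ell$ are linearly independent, so their Wronskian does not vanish identically. Thus $D(1,\cdot)$ is a nonzero polynomial.

The Carbery–Wright inequality [16] states that a nonzero real polynomial $\Pi$ of degree at most $q$ in Gaussian variables satisfies $\mathbb P(|\Pi|\le\eta\|\Pi\|_{L^2})\le Cq\eta^{1/q}$. Apply it to a nonzero real or imaginary part of $D(1,k\omega)$. Its $L^2$ norm is bounded below uniformly in $k\ge1$, by equivalence with the norm of its coefficients. We obtain $|D(t_0,u)|\ge m^{-C}$, except with probability $O(m^{-4})$.

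Cramer's rule and (9) now give $\max_\ell|e_\ell(t_0)|\le m^C|H(t_0)|$. The left side is at least $(\min_\ell w_\ell)\,e^{-k^2a(\omega)}$. ∎
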